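# ON SUBSET SELECTION WITHOUT THE CURSE OF DIMENSIONALITY IN CONTINUOUS-TIME STOCHASTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yao and Tong (1994) observed that selecting the regressors of a non-linear time series seems to need far fewer data than estimating its regression function. We prove a strong form of this for stationary, sparsely coupled stochastic delay equations with independent unit noises, sampled sufficiently finely. The drift of the response is an unknown $\mu$-Hölder function ($\mu\le1$) of $d$ out of $L$ candidate regressors, each contributing at least $\Delta$ to its variance. Under a conditional Poincaré inequality, and when the lags and the mixing time are $O(1/\Delta)$, a record of length of order $\Delta^{-2-3/\mu}\log L$ identifies these regressors. The exponent is free of $d$, the constant is polynomial in $d$ and in the Poincaré constant, and no search over subsets is needed. The order is minimax when $d>13+4\mu$ and $\log L$ is at most a small power of $1/\Delta$. By contrast, estimation of the drift and selection from independent observations both require exponents that grow linearly in $d$.

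*Key words and phrases:* Absolutely regular, curse of dimensionality, lag selection, minimax rate, non-linear stochastic regression, stochastic delay equation, subset selection.

## 0. Introduction

A first step in modeling a non-linear time series is to decide which past values, of the series itself or of its covariates, drive it. Consistent non-parametric methods were developed by Cheng and Tong (1992), Tjøstheim and Auestad (1994), Yao and Tong (1994) and Tschernig and Yang (2000). These methods estimate the regression function on each competing subset. Their theory therefore inherits the curse of dimensionality, and their cost grows with the number of subsets.

Yao and Tong (1994, §3) nevertheless found that selection worked at moderate sample sizes, and suggested that it is much less demanding than estimation. Cheng and Tong (1994) argued heuristically that the curse might be lifted for the embedding dimension of a chaotic series. For independent data it cannot be lifted: Comminges and Dalalyan (2012) showed that, over Sobolev-type classes, the sample size must grow exponentially with the number $d$ of relevant regressors. Serial dependence is usually treated as a nuisance, so the same might be expected of time series.

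We show that serial dependence can remove the curse. We consider stochastic regression in continuous time, with lagged responses and current or lagged inputs as candidates. All drifts are unknown, and the response may feed back into the inputs after a delay. Under the assumptions of §1, and with lags and mixing time of order at most $1/\Delta$, a record of length

$$T\asymp \Delta^{-2-3/\mu}\log L$$

suffices for selection, if it is sampled at intervals of order $\Delta^{1/\mu}$. Here $\Delta$ is the smallest variance contribution of a relevant regressor and $\mu\le 1$ is the Hölder exponent. The omitted factors are polynomial in $d$ and in a Poincaré constant. For Lipschitz drifts the exponent is $5$ in every dimension, and it is optimal for $d\ge18$. Estimating the drift with mean squared error $\Delta$ requires the exponent $1+d/2$ or more.

The reason is that successive observations are near neighbours in all coordinates at once. Over a short window, the fluctuation of a regressor acts as a small randomized experiment and gives a very noisy measurement of a smoothed partial derivative. The product of two adjacent measurements estimates its square. The main difficulty is that the fluctuation of a *lagged* variable has already affected the other regressors, through unknown and rough dynamics. We handle this by folding the time axis and applying an entropy inequality.

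Support recovery for parametric diffusions was studied by Bento and Ibrahimi (2013) and Marushkevych, Pina and Podolskij (2025). Boussard, Debouchage and Saulus (2026) treat identifiability for delay equations. The non-parametric test of Christgau, Petersen and Hansen (2023), for counting processes, requires nuisance functions to be estimated at prescribed rates.

That trajectories can be more informative than independent samples is known for density estimation (Castellana and Leadbetter (1986)) and for Boolean functions (Bshouty et al. (2005); Cornacchia, Mikulincer and Mossel (2026)). The closest idea is due to Gaitonde, Moitra and Mossel (2024), who use pairs of local updates to estimate the square of a sign-changing influence in a binary Markov random field. Our entropy argument is in the spirit of Föllmer (1985), and the lower bound uses the mixture method of Ingster and Suslina (2003).

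The model is described in §1. The selection rule is given in §2, together with Theorem 1 on its error probability and Theorem 2 on lower bounds. Three analytical examples follow in §3. The longer proofs are in the appendices.

## 1. Model

Let $Z_t=(Z^1_t,\ldots,Z^p_t)$, $t\in\mathbb R$, be a continuous process whose components are all real or all take values in the circle $\mathbb R/\mathbb Z$. In the latter case increments are still real numbers, and functions are regarded as periodic. The response is $Y_t=Z^1_t$. The candidate regressors are

$$X_{ti}=Z^{a_i}_{t-\ell_i},\qquad 1\le i\le L,$$

where $\ell_i\in\{0,1,\ldots,\ell\}$, and the pairs $(a_i,\ell_i)$ are distinct and different from $(1,0)$. The model is

$$dY_t=F(Y_t,X_t)\,dt+dW^1_t,\qquad dZ^a_t=F_a(X_t)\,dt+dW^a_t\quad(2\le a\le p).\tag{1.1}$$

Here $W$ is a standard $p$-dimensional Brownian motion whose increments after time $t$ are independent of $\mathcal F_t=\sigma(Z_r:r\le t)$. The case $p=1$ is non-linear autoregression. The present value $Y_t$ is always retained and is not subject to selection.

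Write $\|\cdot\|_q$ for the $L^q$ norm and $|\cdot|$ for the Euclidean norm. Let $A\ge1$ and $0<\mu\le1$.

**(M1)** $Z$ is strictly stationary. The drifts are Borel functions of at most linear growth, and $\|F(Y_t,X_t)\|_q$ and $\|F_a(X_t)\|_q$ are at most $A\sqrt q$ for all $q\ge2$.

**(M2)** $F(y,x)$ depends on $x$ only through $x_S=(x_i:i\in S)$, where $|S|\le d$. Each series is used at most $d$ times: for every $b$, there are at most $d$ pairs $(a,i)$ such that $a_i=b$ and the drift of $Z^a$ depends on $x_i$.

**(M3)** $|F(y,x)-F(y,x')|\le A|x_S-x'_S|^\mu$. Further, $|\partial_yF|\le A$ and
$$|\partial_yF(y,x)-\partial_yF(y',x')|\le A(|y-y'|+|x_S-x'_S|)^\mu .$$

No smoothness is required of $F_2,\ldots,F_p$. The second part of (M2) is automatic when $p=1$, and the second part of (M3) is automatic when $F$ does not involve $y$.

The counterpart of the variance function of Yao and Tong is

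$$\sigma^2(I)=E\,\mathrm{Var}\{F(Y_t,X_t)\mid Y_t,X_{tI}\},\qquad I\subset\{1,\ldots,L\},$$

so that $\sigma^2(S)=0$. Let $0<\Delta\le1$ and $\kappa\ge1$.

**(M4)** $\sigma^2(S\setminus\{i\})\ge\Delta$ for every $i\in S$.

**(M5)** For $i\in S$, the conditional law $\nu$ of $X_{ti}$ given $(Y_t,X_{t,S\setminus\{i\}})$ almost surely satisfies $\mathrm{Var}_\nu(g)\le\kappa\int (g')^2d\nu$ for all $g$ with a bounded continuous derivative.

We call $S$ the *optimum subset*. The Poincaré inequality (M5) replaces the usual assumption that the design density is bounded above and below. On the circle with bounded drifts it always holds (Example 1).

**Remark 1.** For $i\in S$, put

$$\Gamma_i=\inf_g\{E(F-g)^2+E(\partial_ig)^2\},\tag{1.2}$$

where $\partial_i=\partial/\partial x_i$, the infimum is over continuous $g(y,x_S)$ with $\partial_ig$ bounded and continuous, and all functions are evaluated at $(Y_t,X_t)$. By (M5), $\sigma^2(S\setminus\{i\})\le2E(F-g)^2+2\kappa E(\partial_ig)^2$. Hence

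$$\Gamma_i\ge\Delta/(2\kappa).\tag{1.3}$$

Assumptions (M4) and (M5) are used only through (1.3).

We write $\beta(m)$ for the coefficient of absolute regularity between $\mathcal F_0$ and $\sigma(Z_r:r\ge m)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $A$ and may change from line to line.

## 2. Selection by Local Differences

Choose a window length $u$ such that $1/u$ is a multiple of 4, and put $\tau=u/4$. Suppose that $(Y_t,X_t)$ is observed at the multiples of $\tau$ in $[0,T]$, where $T\ge1$. Define

$$B_{ti}=X_{t+4\tau,i}-2X_{t+3\tau,i}+2X_{t+\tau,i}-X_{ti},\tag{2.1}$$

$$\xi_{ti}=u^{-3/2}\,(2Y_{t+2\tau}-Y_t-Y_{t+4\tau})\,\mathrm{sgn}\,B_{ti},\tag{2.2}$$

and, with $n=\lfloor T/(2u)\rfloor$,

$$R_i=\frac1n\sum_{k=1}^n\xi_{(2k-2)u,i}\;\xi_{(2k-1)u,i}.\tag{2.3}$$

**The selection criterion.** For a threshold $\lambda>0$, choose $\hat S=\{i:R_i>\lambda\}$.

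The statistic $R_i$ involves only the response and the $i$th candidate. The whole calculation takes $O(nL)$ operations.

**Theorem 1.** *Assume* (M1)–(M5). *There is a constant $c>0$, depending only on $A$, such that if*

$$\lambda\le\Delta/(1000\kappa),\qquad u^\mu\le c\lambda/d^3,\tag{2.4}$$

*then for every integer $m\ge1$,*

$$P(\hat S\ne S)\le6L\exp\Big\{-\frac{c\,T\lambda^2u^3}{1+(m+\ell)\lambda}\Big\}+T\beta(m).\tag{2.5}$$

Take $\lambda$ and $u$ as large as (2.4) allows, and suppose $m+\ell\le1/\lambda$. The error probability is then at most $\alpha+T\beta(m)$ as soon as

$$T\ge C_{A,\mu}\;d^{9/\mu}\,(\kappa/\Delta)^{2+3/\mu}\log(6L/\alpha).\tag{2.6}$$

The number of sampling times, about $4T/u$, is also polynomial in $d$ and $\kappa/\Delta$.

Theorem 1 rests on the next lemma, which is proved in Appendix A.

**Lemma 1.** *Assume* (M1)–(M3), *and let $du^\mu\le\lambda\le1$.*

(i) *For $i\notin S$, $|ER_i|\le Cd^3u^\mu$. For $i\in S$, $ER_i\ge\Gamma_i/250-Cd^3u^\mu$.*

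(ii) *$P(\max_i|R_i-ER_i|\ge\lambda/2)$ is bounded by the right hand side of* (2.5).

**Proof of Theorem 1.** Choose $c$ in (2.4) so small that the term $Cd^3u^\mu$ in Lemma 1 (i) is at most $\lambda/2$. Then $ER_i\le\lambda/2$ for $i\notin S$. For $i\in S$, (1.3) gives $\Gamma_i/250\ge2\lambda$, so $ER_i\ge3\lambda/2$. Thus $\hat S=S$ whenever $\max_i|R_i-ER_i|<\lambda/2$, and Lemma 1 (ii) applies. ∎

**Remark 2.** Consistency requires no knowledge of the constants. For a fixed model with $\beta(m)=o(m^{-2})$, take $\lambda=1/\log T$, $u\asymp T^{-1/10}$ and $m\asymp T^{1/2}$. Then (2.4) holds eventually, and the bound (2.5) tends to zero.

For the lower bounds a small subclass of models suffices. Let $\mathcal C$ consist of the circle-valued models with the following properties:

- the candidates are the current values of $L$ inputs with zero drift;
- $F=F(x_S)$, with $|S|=d$;
- (M1)–(M5) hold with $A=\kappa=1$.

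Brownian motion on the circle converges exponentially fast to the uniform law. This applies to each input and, given the inputs, to $Y$. Hence $\beta(m)\le CLe^{-cm}$ throughout $\mathcal C$.

**Theorem 2.** *Let $d\ge8$, $L\ge2d$ and $h_0=\pi d^{3/2}(64\Delta)^{1/(2\mu)}\le1/4$. Put $h=1/\lfloor1/h_0\rfloor$. There is an absolute constant $c>0$ for which the following hold.*

(i) *If*
$$T\le\min\{c\,\Delta^{-2}h^{-6}\log L,\ h^6(2h)^{1-d}\},$$
*then every selector based on the continuous record over $[0,T]$ errs with probability at least $1/4$ for some member of $\mathcal C$.*

(ii) *If $T\le(64\Delta h^d)^{-1}$, then every estimator $\hat F$ based on that record has $E\int(\hat F-F)^2dx\ge\Delta$ for some member of $\mathcal C$, even when $S$ is known.*

(iii) *Suppose instead that the data are the noiseless pairs $(X_{k\tau},F(X_{k\tau}))$, $1\le k\le N$, where $0<\tau\le\infty$ and $\tau=\infty$ means independent sampling. If*
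$$N\le\{\min(1,\sqrt\tau)/(2h)\}^{(d-1)/2},$$
*then every selector errs with probability at least $1/4$ for some member of $\mathcal C$.*

The proof is in Appendix B. Together, the two theorems determine the record length needed for selection.

**Corollary.** *Fix $A,\kappa,\mu$, an integer $d>13+4\mu$, and $0<\gamma<\min\{1,(d-13-4\mu)/(2\mu)\}$. Consider all models with $L$ candidates that satisfy* (M1)–(M5), *$\ell\le1/\Delta$ and $\beta(\lceil1/\Delta\rceil)\le\exp(-\Delta^{-1/2})$. Let $T^*$ be the infimum of the record lengths for which some selector errs with probability less than $1/4$ in all these models. Then, as $\Delta\to0$,*

$$T^*\asymp\Delta^{-2-3/\mu}\log L,$$

*uniformly over $2d\le L\le\exp(\Delta^{-\gamma})$.*

**Proof.** The upper bound is (2.6) with $m=\lceil1/\Delta\rceil$, since $T\beta(m)\to0$ for $T$ of that order. As $\gamma<1$, the class contains $\mathcal C$ for small $\Delta$. Also $h\asymp\Delta^{1/(2\mu)}$ and $(d-7)/(2\mu)>2+3/\mu+\gamma$. So the minimum in Theorem 2 (i) is eventually its first term. ∎

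For fixed $d$, parts (ii) and (iii) of Theorem 2 show that estimation needs $T\gtrsim\Delta^{-1-d/(2\mu)}$, and that selection from independent observations needs $N\gtrsim\Delta^{-(d-1)/(4\mu)}$.

**Remark 3.** Part (iii) also covers point observations at a fixed spacing, with or without added independent noise. In the fixed-step model of Yao and Tong, therefore, the curse cannot be avoided in the worst case. Our result concerns finely sampled records and the criterion (2.3), not cross-validation. The lower bounds use exogenous inputs. We do not determine the optimal exponent for $d\le13+4\mu$, or for pure autoregression as a separate class.

## 3. Examples

**Example 1.** Consider a circle-valued system whose drifts are bounded by $A$, for instance the autoregression

$$dY_t=F(Y_t,Y_{t-i_1},\ldots,Y_{t-i_d})\,dt+dW_t.$$

Then (M5) holds with $\kappa$ depending only on $d$ and $A$.

By Wirtinger's inequality, it suffices to bound the density of $(Y_t,X_{tS})$ above and away from zero. Its coordinates are read at integer-spaced times. So it suffices to obtain such bounds for the conditional density, given $\mathcal F_0$, of at most $d+1$ components of $Z_1$.

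Let $b_r$ be the drift of these components and $w_r$ their increment over $[0,r]$. Let $P^\circ$ be the measure under which this drift is removed, so that $w$ is a Brownian motion and

$$dP/dP^\circ=\exp\Big(\int_0^1b_r\cdot dw_r-\frac12\int_0^1|b_r|^2dr\Big).$$

In the filtration enlarged by $w_1$ we have $dw_r=d\tilde w_r+v_r\,dr$, where $\tilde w$ is a $P^\circ$-Brownian motion and $v_r=(w_1-w_r)/(1-r)$. Moreover,

$$\int_0^1|v_r|\,dr\le|w_1|+\int_0^1\frac{|w_r-rw_1|}{1-r}\,dr.$$

The last integral is independent of $w_1$, and is sub-Gaussian by Minkowski's inequality. The Jensen and Cauchy–Schwarz inequalities now give

$$\big|\log E^\circ(dP/dP^\circ\mid\mathcal F_0,w_1=z)\big|\le C_{A,d}(1+|z|).$$

Multiplying the conditional expectation by the normal density and summing over integer translates gives the required bounds. The resulting $\kappa$ need not be polynomial in $d$, but the exponent of $\Delta$ in (2.6) is unaffected.

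**Example 2.** A real-valued analogue of the first example of Yao and Tong (1994) is

$$dY_t=(-Y_t+\cos Z^2_{t-2})\,dt+dW^1_t,\qquad dZ^2_t=-\tfrac12Z^2_t\,dt+dW^2_t,$$

where the superscript 2 labels the input series. By symmetry, response and input are uncorrelated at every lag. Assumptions (M1)–(M3) hold, and the process is geometrically absolutely regular.

The density of $(Y_t,Z^2_{t-2})$ is bounded below on compact sets. Restricting (1.2) to a square and using the Poincaré inequality on an interval shows that $\Gamma_i>0$ for the relevant candidate. By Remarks 1 and 2, the criterion finds the delay consistently.

**Example 3.** In the class $\mathcal C$, take $\mu=1$, $\Delta=d^{-5}$ and $2d\le L\le e^d$, and let $d\to\infty$. Then $h\asymp1/d$. By (2.6), selection needs only polynomially many sampling times in $d$. By Theorem 2, estimation needs $T\ge(cd)^d$, and selection from independent noiseless observations needs $N\ge(cd)^{(d-1)/2}$.

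## Appendix A: Proof of Lemma 1

Fix $i$, omit it from $\xi_{ti}$ and $B_{ti}$, and put $J=S\cup\{i\}$. In the circle-valued case, lift the path from time $-\ell$ onwards to a real path starting in $[0,1)^p$. Write KL for the Kullback–Leibler divergence. We use its chain rule, its monotonicity under marginalization, and two further standard facts.

The first is Girsanov's theorem (Liptser and Shiryaev (2001, Chapter 7)). On a bounded interval, a process with unit noise and a non-anticipating drift $b$ of linear growth has density $\exp(\int b\cdot dZ-\frac12\int|b|^2dt)$ with respect to Wiener measure. The divergence of its law from the law with drift $b^\circ$ is $\frac12E\int|b-b^\circ|^2dt$.

The second is the transportation lemma (Boucheron, Lugosi and Massart (2013, Lemma 4.18)). If $E_Q\exp\{z(f-E_Qf)\}\le\exp(vz^2/2)$ for all real $z$, then

$$(E_Pf-E_Qf)^2\le2v\,\mathrm{KL}(P,Q).\tag{A.1}$$

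Let $\omega_Y$ and $\omega_S$ be the diameters of the paths of $Y$ and $X_{\cdot S}$ over a given window of length $u$. By (M1) and Minkowski's inequality,

$$\|\omega_Y\|_q\le C\sqrt{qu},\qquad\|\omega_S\|_q\le C\sqrt{qdu}\qquad(q\ge2).\tag{A.2}$$

Note also that $u\le(du)^\mu\le\lambda\le1$.

Let $\psi=1$ on $(0,\frac12)$ and $\psi=-1$ on $(\frac12,1)$. For a path $w:[0,u]\to\mathbb R^J$, let $B(w)$ be the difference (2.1) of its $i$th coordinate, and define

$$\Phi(y,w)=u^{-3/2}\,\mathrm{sgn}\,B(w)\int_0^u\psi(r/u)F(y,w_r)\,dr.$$

Reversing $w$ in time changes the sign of both $B(w)$ and the integral. Hence *$\Phi$ is invariant under time reversal.*

The next three lemmas evaluate $\Phi$ on Brownian paths, compare the regressors with Brownian paths in both directions of time, and relate $\xi_t$ to $\Phi$.

**Lemma 2.** *Let $Q_x$ be Wiener measure on paths in $\mathbb R^J$ started at $x$, and let $G(y,x)=\int\Phi(y,w)\,Q_x(dw)$.*

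(i) *If $i\notin S$, then $G=0$. If $i\in S$, then $EG^2(Y_t,X_{tJ})\ge\Gamma_i/(32\pi)-C(du)^\mu$.*

(ii) *For any law $\nu$ on paths,*
$$\Big\{\int\Phi(y,w)\,\nu(dw)-G(y,x)\Big\}^2\le Cu^{-1}(du)^\mu\,\mathrm{KL}(\nu,Q_x).$$

**Proof.** Since $\int\psi=0$,
$$|\Phi(y,w)|\le Au^{-1/2}\sup_r|w_{rS}-w_{0S}|^\mu.$$
Under $Q_x$ this gives $\|\Phi\|_q\le C\sqrt q\,u^{-1/2}(du)^{\mu/2}$. Thus $\Phi$ is sub-Gaussian, and (ii) follows from (A.1). It also follows that $G$ is bounded and, by dominated convergence, continuous.

If $i\notin S$, then under $Q_x$ the sign of $B(w)$ has mean zero and is independent of the integral. So $G=0$.

Let $i\in S$. Under $Q_x$, $\zeta=B(w)/\sqrt u$ is standard normal, and

$$w_{ru}=x+\sqrt u\,\Psi(r)\zeta e_i+w'_r\qquad(0\le r\le1),$$

where $e_i$ is the $i$th unit vector and $w'$ is a centred Gaussian process independent of $\zeta$. Here $\Psi(r)$ equals $r$, $\frac12-r$ and $r-1$ on $[0,\frac14]$, $[\frac14,\frac34]$ and $[\frac34,1]$ respectively. In particular, $\psi\Psi=|\Psi|$ and $\int_0^1|\Psi|=1/8$.

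Let $\Theta$ be uniform on $[-1,1]$ and independent of everything else. For continuous $f$ of linear growth and real $a$,

$$E\{\mathrm{sgn}(\zeta)f(z+a\zeta)\}=\frac12\,\frac d{dz}E\int_{-a|\zeta|}^{a|\zeta|}f(z+v)\,dv=a\,\frac d{dz}E\{|\zeta|f(z+a\zeta\Theta)\}.$$

Apply this with $a=\sqrt u\,\Psi(r)$, conditionally on $w'$. We obtain $G=c_0\,\partial_i\tilde F$, where $c_0=E|\zeta|/8=(32\pi)^{-1/2}$ and

$$\tilde F(y,x)=\frac1{c_0}\int_0^1|\Psi(r)|\,E\big\{|\zeta|\,F(y,x+w'_r+\sqrt u\,\Psi(r)\zeta\Theta e_i)\big\}\,dr.$$

This is an average of translates of $F$ with respect to a probability measure, under which the mean length of the translation is at most $C\sqrt{du}$. By (M3), $|\tilde F-F|\le C(du)^{\mu/2}$. Taking $g=\tilde F$ in (1.2) proves (i). ∎

We now fold the interval $[-\ell,1]$ onto $[0,1]$. Put

$$V_t=(Z^a_{t-j}:1\le a\le p,\ 0\le j\le\ell),\qquad0\le t\le1,$$

$$\mathcal E=\mathcal F_{-\ell}\vee\sigma(V_0,V_1),\qquad\mathcal G_t=\mathcal E\vee\sigma(V_t).$$

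Both $Y_t$ and $X_t$ are subvectors of $V_t$. We regard $J$ as a set of coordinates of $V$.

**Lemma 3.** (i) *For $0<t<1$, the paths of $V$ on $[0,t]$ and on $[t,1]$ are conditionally independent given $\mathcal G_t$.*

(ii) *Let $K_t^\pm$ be the divergence of the conditional law of $(X_{t\pm r,J})_{0\le r\le u}$, given $\mathcal G_t$, from $Q_{X_{tJ}}$. For some $t\in(\frac14,\frac34)$,*

$$EK_t^++EK_t^-\le Cd^2u.$$

**Proof.** Condition on $\mathcal F_{-\ell}$. Because the lags are integers, the drift of $Z^a$ at time $t-j$ is a function $b_{aj}(t,V_t)$. The density of $Z$ on $[-\ell,1]$ with respect to Wiener measure is therefore

$$\Lambda=\exp\sum_{a,j}\Big\{\int_0^1b_{aj}(t,V_t)\,dZ^a_{t-j}-\frac12\int_0^1b_{aj}^2(t,V_t)\,dt\Big\}.\tag{A.3}$$

Under Wiener measure and given $\mathcal E$, the coordinates of $V$ are independent Brownian bridges, so (i) holds for that measure. The density $\Lambda$ is the product of a functional of $V$ on $[0,t]$ and a functional of $V$ on $[t,1]$. Multiplication by such a product preserves the conditional independence. This proves (i).

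For (ii), define a law $Q$ by replacing $b_{aj}$ with zero whenever $(a,j)\in J$ or $b_{aj}$ involves a coordinate in $J$. The law of the past up to time $-\ell$ is left unchanged. By (M2), at most $(d+1)^2$ drifts are removed. Hence (M1) gives

$$\mathrm{KL}(P,Q)\le Cd^2.$$

The analogue of (A.3) for $Q$ is a functional of the coordinates outside $J$ only. Thus, under $Q$ and given $\mathcal E$, the path $X_{\cdot J}$ is a Brownian bridge independent of the other coordinates of $V$.

Let $\mathcal A_t=\mathcal E\vee\sigma(V_r:r\le t)$. On $\mathcal A_{3/4}$, define $Q'$ from $Q$ by replacing this bridge with a Brownian motion started at $X_{0J}$, whose increments are independent of $\mathcal E$ and of the other coordinates. With $\phi_v$ the $N(0,vI)$ density,

$$\log\frac{dQ}{dQ'}=\log\frac{\phi_{1/4}(X_{1J}-X_{3/4,J})}{\phi_1(X_{1J}-X_{0J})}\le|J|\log2+\frac12|X_{1J}-X_{0J}|^2.$$

The right hand side has expectation at most $Cd$ under $P$. So $\mathrm{KL}(P,Q')\le Cd^2$ on $\mathcal A_{3/4}$.

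Apply the chain rule along $\mathcal A_0\subset\mathcal A_u\subset\cdots\subset\mathcal A_{3/4}$, and in each step retain only the coordinates in $J$. Given $\mathcal A_t$, their law on $[t,t+u]$ under $Q'$ is $Q_{X_{tJ}}$. By (i), their law under $P$ is the same as their law given $\mathcal G_t$. Consequently

$$\sum_{t\in u\mathbb Z\cap[0,3/4)}EK_t^+\le Cd^2.$$

A time-reversed Brownian bridge is again a Brownian bridge. The same argument, applied to $V_{1-t}$ with the same $Q$, bounds the sum of $EK_t^-$ over $u\mathbb Z\cap(\frac14,1]$ by $Cd^2$. Since $(\frac14,\frac34)$ contains at least $1/(4u)$ points of $u\mathbb Z$, (ii) follows. ∎

Let $\mathcal H=\mathcal F_0\vee\sigma(Z^a_r:r\le1,\ a\ge2)$. The path of $X$ on $[0,1]$ is $\mathcal H$-measurable, because the response enters $X$ only with lag at least one. For the same reason, the factors for $a\ge2$ in the Girsanov density on $[0,1]$ do not involve $Y$ on $(0,1]$. Hence, *given $\mathcal H$, $W^1$ is a Brownian motion on $[0,1]$, and $Y$ is a Markov diffusion with drift $F(\cdot,X_r)$.*

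**Lemma 4.** *For $0\le t\le1-u$, let $\mathcal H_t=\mathcal H\vee\sigma(Y_r:r\in[0,t]\cup[t+u,1])$. Then, for both $t'=t$ and $t'=t+u$,*

$$\|E(\xi_t\mid\mathcal H_t)-\Phi(Y_{t'},X_{t+\cdot,J})\|_2\le C(du)^{\mu/2}.$$

**Proof.** Put $U_r=Y_{t+r}-Y_t-\int_0^rF(Y_t,X_{t+v})\,dv$. Then

$$\xi_t=\Phi(Y_t,X_{t+\cdot,J})+u^{-3/2}(2U_{u/2}-U_u)\,\mathrm{sgn}\,B_t.\tag{A.4}$$

By the Markov property, conditioning (A.4) on $\mathcal H_t$ amounts to conditioning on $(\mathcal H,Y_t,U_u)$.

With $\theta=\partial_yF(Y_t,X_t)$, we have $dU_r=(\theta U_r+\rho_r)\,dr+dW^1_{t+r}$, where by (M3)

$$|\rho_r|\le A\omega_Y(\omega_Y+\omega_S)^\mu+A\int_0^u|F(Y_t,X_{t+v})|\,dv.$$

By (A.2), $E\rho_r^2\le Cu(du)^\mu$. Compare the law of $U$ given $(\mathcal H,Y_t)$ with the Ornstein–Uhlenbeck law obtained by deleting $\rho$. The expected divergence is at most $Cu^2(du)^\mu$. By the chain rule, this bound persists when both laws are also conditioned on $U_u$.

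Under the conditioned Ornstein–Uhlenbeck law, $2U_{u/2}-U_u$ is normal, with mean $\{1/\cosh(\theta u/2)-1\}U_u$ and variance $2\theta^{-1}\tanh(\theta u/2)\le u$. Therefore (A.1) gives

$$\|E(2U_{u/2}-U_u\mid\mathcal H_t)\|_2\le Cu^2\|U_u\|_2+Cu^{3/2}(du)^{\mu/2}\le Cu^{3/2}(du)^{\mu/2}.$$

With (A.4), this proves the case $t'=t$. Finally, $\int\psi=0$ and (M3) imply

$$|\Phi(Y_{t+u},X_{t+\cdot,J})-\Phi(Y_t,X_{t+\cdot,J})|\le Au^{-1/2}\omega_Y\,\omega_S^\mu,$$

so the other case follows from (A.2). ∎

**Proof of Lemma 1 (i).** Take $t$ as in Lemma 3 (ii). By stationarity and Lemma 3 (i),

$$ER_i=E(\xi_{t-u}\xi_t)=E\{E(\xi_{t-u}\mid\mathcal G_t)\,E(\xi_t\mid\mathcal G_t)\}.$$

Since $\mathcal G_t\subset\mathcal H_{t-u}\cap\mathcal H_t$, Lemma 4 allows us to replace $\xi_t$ by $\Phi(Y_t,X_{t+\cdot,J})$ in the second conditional expectation. Together with the invariance of $\Phi$ under time reversal, it allows us to replace $\xi_{t-u}$ by $\Phi(Y_t,X_{t-\cdot,J})$ in the first. Writing $G=G(Y_t,X_{tJ})$ and using Lemma 2 (ii), we obtain

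$$ER_i=E\{(G+e^-)(G+e^+)\},$$

where

$$E(e^\pm)^2\le C(du)^\mu(1+u^{-1}EK_t^\pm)\le Cd^3u^\mu=:\epsilon.$$

If $i\notin S$, then $G=0$ and $|ER_i|\le\epsilon$. If $i\in S$, then

$$ER_i\ge\|G\|_2^2-2\sqrt\epsilon\,\|G\|_2-\epsilon\ge\tfrac12\|G\|_2^2-3\epsilon.$$

Lemma 2 (i) and $64\pi<250$ give the assertion. ∎

**Proof of Lemma 1 (ii).** We may suppose $T\ge m+\ell$, since otherwise the bound exceeds one for $c\le1$. We use Bernstein's inequality in the following form (Vershynin (2018, Theorem 2.8.1)). For at most $k$ independent centred variables with $L^q$ norms at most $Hq$ for all $q\ge2$, the sum is at least $z$ in absolute value with probability at most

$$2\exp\{-c\min(z^2/(kH^2),\ z/H)\}.$$

Write $\xi_t=\eta_t+u^{-1}N_t$, where

$$N_t=u^{-1/2}\,\mathrm{sgn}(B_t)\int_0^u\psi(r/u)\,dW^1_{t+r}.$$

Since $|\eta_t|\le Au^{-1/2}(\omega_Y+\omega_S^\mu)$, we have $\|\eta_t\|_q\le C\sqrt{q\lambda/u}$. Almost surely $B_t\ne0$. By the observation preceding Lemma 4 and stationarity, $N_t$ is standard normal given $\mathcal F_t$. It is also $\mathcal F_{t+u}$-measurable. So $N_0,N_u,N_{2u},\ldots$ are independent standard normal variables, and

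$$P\Big(\Big|\frac1{nu^2}\sum_{k=1}^nN_{(2k-2)u}N_{(2k-1)u}\Big|\ge\frac\lambda4\Big)\le2\exp(-cT\lambda^2u^3).\tag{A.5}$$

The remaining part of each summand in (2.3), after centring, has $L^q$ norm at most $Cq\sqrt{\lambda/u^3}$. Group these parts into consecutive blocks of $n_0=(m+\ell)/(2u)$ terms, the last block possibly shorter. Alternate blocks depend on stretches of $Z$ separated by at least $m$.

By the coupling lemma of Berbee (1979), $k$ such stretches can be coupled with independent copies so that they differ with probability at most $(k-1)\beta(m)$. Apply this separately to the odd and to the even blocks. The total cost is at most $T\beta(m)$, and the same couplings serve for all $i$.

For each parity, Bernstein's inequality with $k=\lceil n/n_0\rceil$ and $H=Cn_0\sqrt{\lambda/u^3}$ shows that the coupled sum is at least $n\lambda/8$ in absolute value with probability at most

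$$2\exp\{-cT\lambda u^3/(m+\ell)\}.\tag{A.6}$$

Adding (A.5) and the two bounds (A.6) over $i=1,\ldots,L$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Put $\delta=4\sqrt\Delta$, which is at most $1/2$, and

$$s(z)=\max[-1,\min\{1,d\sin(2\pi z/h)\}].$$

The function $s$ vanishes at the multiples of $h$ and has mean zero between consecutive multiples. Also $\int_0^1s^2\ge1-1/d$.

Divide $[0,1)^{d-1}$ into cubes $I_j$ of side $h$, and let $\varphi(x)=\prod_{k<d}s(x_k)$. For $d\le i\le L$ and phases $\vartheta=(\vartheta_j)$, define

$$F_{i,\vartheta}(x)=\delta\varphi(x)\cos(2\pi x_i+\vartheta_j)\quad\text{when }(x_1,\ldots,x_{d-1})\in I_j.\tag{B.1}$$

Since $\varphi$ vanishes on the faces of the cubes, this function is Lipschitz with constant $2\pi\delta d^{3/2}/h$. With $S=\{1,\ldots,d-1,i\}$, it follows that

$$|F_{i,\vartheta}(x)-F_{i,\vartheta}(x')|\le2\delta\min(1,\pi d^{3/2}|x_S-x'_S|/h)\le|x_S-x'_S|^\mu.$$

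Take $Y_0$ uniform and independent of the inputs and of the noise. The process is then stationary, and $(Y_t,X_t)$ is uniform, so (M5) holds with $\kappa=1$. The function (B.1) integrates to zero in each of its $d$ arguments. Hence $\sigma^2(S\setminus\{k\})=\frac12\delta^2\int\varphi^2\ge\delta^2/(2e)\ge\Delta$ for each $k\in S$. These models therefore belong to $\mathcal C$.

Give the $\vartheta_j$ independent uniform laws on $[0,2\pi)$, and let $P_i$ be the resulting law of the data.

**Proof of (i).** Let $P_0$ be defined in the same way, with $2\pi x_i$ deleted from (B.1). Condition on the path of $X$. Let $T_j$ be the set of times in $[0,T]$ at which its first $d-1$ coordinates lie in $I_j$, and let $n_j$ be the Lebesgue measure of $T_j$. The restrictions of $dY$ to the sets $T_j$ are conditionally independent under both laws. So

$$\mathrm{KL}(P_i,P_0)=E\sum_jK_j,$$

where $K_j$ is the conditional divergence on $T_j$. By convexity, $K_j\le2\delta^2n_j$.

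We need a much better bound when $\delta^2n_j\le1$. Put $\alpha_t=2\pi X_{ti}$, and let

$$f(t)=\delta\varphi(X_t)\cos(\alpha_t+\vartheta_j),\qquad f^\circ(t)=\delta\varphi(X_t)\cos\vartheta_j\qquad(t\in T_j).$$

Let $\Lambda$ and $\Lambda^\circ$ be the two mixture likelihood ratios with respect to pure noise, and let $E_*$ denote expectation under pure noise. By Jensen's inequality, $\Lambda^\circ\ge\exp(-\delta^2n_j/2)$. The likelihood ratios of two fixed signals $f,g$ have inner product $\exp\langle f,g\rangle$. Bounding the divergence by the $\chi^2$ divergence and expanding this exponential, we get

$$K_j\le E_*\frac{(\Lambda-\Lambda^\circ)^2}{\Lambda^\circ}\le e^{1/2}\sum_{k\ge2}\frac1{k!}\big\|E_\vartheta f^{\otimes k}-E_\vartheta(f^\circ)^{\otimes k}\big\|^2_{L^2(T_j^k)}.\tag{B.2}$$

The function $M_k(z)=E_\vartheta\prod_{a=1}^k\cos(z_a+\vartheta_j)$ is even, and is unchanged by a common shift of its arguments. Its second partial derivatives are bounded by one. Writing $[z]$ for the distance from $z$ to $2\pi\mathbb Z$, Taylor's formula gives

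$$|M_k(z)-M_k(0)|^2\le\frac14\Big(\sum_a[z_a-z_1]\Big)^4\le k^3\sum_a[z_a-z_1]^4.$$

Let $D_j=\int_{T_j}\int_{T_j}[\alpha_t-\alpha_r]^4\,dt\,dr$. The $k$th squared norm in (B.2) is then at most $k^4\delta^{2k}n_j^{k-2}D_j$. Thus $K_j\le C\delta^4D_j$ when $\delta^2n_j\le1$. In all cases,

$$K_j\le C\delta^4D_j+2(\delta^2n_j)^4.\tag{B.3}$$

The transition density of Brownian motion on the circle over time $r$ is at most $2/\min(1,\sqrt r)$. From any starting point, the probability that the first $d-1$ inputs lie in a specified cube after time $r$ is therefore at most

$$H(r)=\min\Big\{1,\frac{2h}{\min(1,\sqrt r)}\Big\}^{d-1}.\tag{B.4}$$

Since $d-1\ge7$ and $T(2h)^{d-1}\le h^6$,

$$\int_0^TH(r)\,dr\le Ch^2,\qquad\int_0^TH(r)\min(1,r)^2\,dr\le Ch^6.$$

The process $\alpha$ is independent of the first $d-1$ inputs, and $E[\alpha_{t+r}-\alpha_t]^4\le C\min(1,r)^2$. It follows that $\sum_jED_j\le CTh^6$. By the Markov property,

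$$\sum_jEn_j^4\le24\,T\Big(\int_0^TH(r)\,dr\Big)^3\le CTh^6.$$

Hence (B.3) gives $\mathrm{KL}(P_i,P_0)\le C\Delta^2Th^6$.

For $c$ small enough, this is at most $\frac14\log(L-d+1)$, because $L-d+1\ge\sqrt L$. By Fano's inequality, the average error probability over $i=d,\ldots,L$ is at least

$$1-\frac14-\frac{\log2}{\log(L-d+1)}\ge\frac14.$$

**Proof of (ii).** Now divide $[0,1)^d$ into cubes of side $h$, and let $F=\pm\delta\prod_{k\le d}s(x_k)$, with an independent uniform sign on each cube. As above, these models belong to $\mathcal C$, and $\int F^2\ge\delta^2(1-1/d)^d\ge\delta^2/4$.

Changing one sign gives a divergence of at most $2\delta^2Th^d\le1/2$. By Pinsker's inequality, any estimate of that sign is wrong with probability at least $1/4$. Estimate each sign by the choice nearer to $\hat F$ in $L^2$ on the cube. When it is wrong, the integral of $(\hat F-F)^2$ over the cube is at least that of $F^2$. Summing over the cubes, the Bayes risk is at least $\delta^2/16=\Delta$.

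**Proof of (iii).** Return to (B.1). By (B.4), the probability that two of the $N$ design points fall in the same cube $I_j$ is at most $N^2H(\tau)/2\le1/2$. Given a design with no such pair, the responses are independent. Each equals $\delta\varphi(X_{k\tau})$ times the cosine of a uniform angle, so their joint law does not depend on $i$. The average error probability is therefore at least $\frac12\{1-1/(L-d+1)\}\ge1/4$. ∎

## References

Bento, J. and Ibrahimi, M. (2013). Support recovery for the drift coefficient of high-dimensional diffusions. arXiv:1308.4077.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Boussard, J., Debouchage, A. and Saulus, T. (2026). Identifiability guarantees for drivers and dynamics of delayed physical systems. arXiv:2609.37944.

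Bshouty, N. H., Mossel, E., O'Donnell, R. and Servedio, R. A. (2005). Learning DNF from random walks. *J. Comput. System Sci.* **71**, 250–265.

Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* **21**, 179–193.

Cheng, B. and Tong, H. (1992). On consistent nonparametric order determination and chaos (with discussion). *J. Roy. Statist. Soc. Ser. B* **54**, 427–474.

Cheng, B. and Tong, H. (1994). Orthogonal projection, embedding dimension and sample size in chaotic time series from a statistical perspective. *Philos. Trans. Roy. Soc. London Ser. A* **348**, 325–341.

Christgau, A. M., Petersen, L. and Hansen, N. R. (2023). Nonparametric conditional local independence testing. *Ann. Statist.* **51**, 2116–2144.

Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.* **40**, 2667–2696.

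Cornacchia, E., Mikulincer, D. and Mossel, E. (2026). The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. *Lecture Notes in Control and Inform. Sci.* **69**, 156–163. Springer, Berlin.

Gaitonde, J., Moitra, A. and Mossel, E. (2024). Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. arXiv:2409.05284.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, 2nd edition. Springer, Berlin.

Marushkevych, D., Pina, F. and Podolskij, M. (2025). Consistent support recovery for high-dimensional diffusions. arXiv:2501.16703.

Tjøstheim, D. and Auestad, B. H. (1994). Nonparametric identification of nonlinear time series: Selecting significant lags. *J. Amer. Statist. Assoc.* **89**, 1410–1419.

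Tschernig, R. and Yang, L. (2000). Nonparametric lag selection for time series. *J. Time Ser. Anal.* **21**, 457–487.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Yao, Q. and Tong, H. (1994). On subset selection in non-parametric stochastic regression. *Statist. Sinica* **4**, 51–70.
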